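# Query Learning over Large Ordered Alphabets without Closed Tables

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the theorem of Chubachi, Diptarama, Yoshinaka and Shinohara on the query complexity of learning regular languages over an integer alphabet. Every counterexample adds a row to the learner's table, and these rows inject into the edges of any automaton for the target. The proof needs neither an isomorphism lemma nor a closed table. It covers the original algorithm, and shows that its closing loop can be removed.**

## 1. Introduction

Angluin [1] showed that regular languages can be learned efficiently from a *minimally adequate teacher (MAT)*, who answers *membership queries (MQs)* and *equivalence queries (EQs)*. Rivest and Schapire [2] reduced the number of MQs by a binary search in each counterexample. Both learners try every symbol at every state, which is expensive when the alphabet is large.

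For ordered alphabets, Mens and Maler [3] avoided this cost by labeling edges with intervals, assuming that counterexamples are minimal. Chubachi et al. [4] allowed arbitrary counterexamples over the alphabet $[1,\sigma]$. Suppose that the minimum automaton has $n$ states and $k$ transition boundaries, and that counterexamples have length at most $m$. Their learner then asks at most $n+k$ EQs and $\mathrm{O}((n+k)(n+\log m)+k\log\sigma)$ MQs. In related settings, Isberner et al. [5] refine an abstraction of the alphabet at each state, Argyros and D'Antoni [6] run a predicate learner for each pair of states, and Hagedorn et al. [7] learn over the rationals by searching the Stern–Brocot tree.

This paper simplifies the proof of the theorem of [4]. That proof characterizes boundaries by quotients of the language, works with a table closed before each EQ, and shows that a table containing all states and boundaries yields an automaton isomorphic to the minimum one. We remove all three ingredients. A transition whose destination is missing from the table is sent to the initial state, and progress is measured by the number of rows alone. The only fact we need about the target automaton is that it is deterministic. Minimality of the output is a consequence of the count.

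The sparse table, the search for boundaries, and the charging of counterexamples to states and boundaries come from [4], and the search in a counterexample comes from [2]. Learners that add one state per counterexample, with no closing loop, were given by Kearns and Vazirani [8] using trees and by Beimel et al. [9] for multiplicity automata. That a query bound alone implies correctness is a familiar principle, stated for example by Wißmann [10]. Our proof assumes no result from these works.

## 2. Preliminaries

We write $[l,r]$ for the set of integers from $l$ to $r$, and $\varepsilon$ for the empty string. Concatenation is written $uv$ or $u\cdot v$, and logarithms are binary. Fix $\Sigma=[1,\sigma]$ and a regular target language $L_*\subseteq\Sigma^*$. Let $\mathrm{MEM}(w)$ be $+$ for $w\in L_*$ and $-$ for $w\notin L_*$.

### 2.1. Boundaries and Edges of a DFA

Let $M_*$ be any deterministic finite automaton (DFA) accepting $L_*$, with total transition function $\delta_*$. Write $q(u)$ for the state it reaches on input $u$. Since $q(u)$ and $y$ determine whether $uy$ is accepted,

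$$\mathrm{MEM}(uy)\ne\mathrm{MEM}(vy)\ \Longrightarrow\ q(u)\ne q(v).\tag{1}$$

**Definition 1.** A symbol $a>1$ is a *boundary* of a state $p$ if $\delta_*(p,a-1)\ne\delta_*(p,a)$. An *edge* is a pair $(p,a)$ such that $a=1$ or $a$ is a boundary of $p$.

Let $M_*$ have $n$ states and, summed over all states, $k$ boundaries. It thus has $K=n+k$ edges.

### 2.2. MAT Learning and Binary Search

An MQ on $w$ returns $\mathrm{MEM}(w)$. An EQ on a DFA returns *yes* if the DFA accepts exactly $L_*$. Otherwise it returns an arbitrary misclassified string, called a *counterexample*. Let $m\ge1$ bound the lengths of the counterexamples returned.

Suppose that $f:[l,r]\to\{+,-\}$ has known, different values at $l$ and $r$. *Binary search* repeatedly evaluates $f$ at the midpoint and keeps the half whose ends differ. After at most $\lceil\log(r-l)\rceil$ evaluations it finds $i\in[l+1,r]$ with $f(i-1)\ne f(i)$, and knows both values. No monotonicity of $f$ is needed.

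## 3. Learning without Closed Tables

### 3.1. Observation Table

**Definition 2.** An *observation table* consists of finite sets of strings $S$, $U$ and $E$ with

$$\varepsilon\in S\subseteq U\cup\{\varepsilon\},\qquad S\cdot\{1\}\subseteq U\subseteq S\cdot\Sigma,$$

together with the vectors $\mathrm{row}(u)=(\mathrm{MEM}(ue))_{e\in E}$ for $u\in U\cup\{\varepsilon\}$. We require the members of $S$ to have pairwise different rows. A string $u\in U$ is *unmatched* if no member of $S$ has the same row as $u$.

The learner changes its table in three ways, each of which preserves these requirements. It may add a string to $E$, or add a member of $S\cdot\Sigma$ to $U$. It may also *promote* an unmatched string $u$, which means adding $u$ to $S$ and $u\cdot1$ to $U$. After every change, the missing entries are filled in by MQs.

**Definition 3.** For $s\in S$ and $a\in\Sigma$, let $\mu(s,a)$ be the largest $b\le a$ with $sb\in U$. The *hypothesis* is the DFA with state set $S$, initial state $\varepsilon$ and accepting states $S\cap L_*$. Its transition $\delta(s,a)$ is the member of $S$ with the same row as $s\cdot\mu(s,a)$ if there is one, and $\varepsilon$ otherwise.

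We will always have $\varepsilon\in E$, so the accepting states can be read from the table.

### 3.2. Algorithm

**Algorithm 1**

```
 1  let S = {ε}, U = {1}, E = {ε}
 2  loop
 3      (optional) promote unmatched strings, one at a time
 4      ask an EQ on the hypothesis; if the answer is yes, return it
 5      find s, a, y with MEM(s·a·y) ≠ MEM(δ(s,a)·y)
            by binary search in the counterexample
 6      let b = μ(s,a)
 7      if MEM(s·b·y) = MEM(s·a·y) then
 8          add y to E, and then promote an unmatched string
 9      else
10          find c in [b+1,a] with MEM(s·(c−1)·y) ≠ MEM(s·c·y)
                by binary search, and add s·c to U
```

Line 3 may be deleted. It is included so that every run of the algorithm of [4] is a run of Algorithm 1. That algorithm continues Line 3 until the table is *closed*, meaning that no string is unmatched, so it never uses the default destination $\varepsilon$. After it adds $y$ to $E$, the first pass of its closing loop is the promotion in Line 8. Its set $U$ is our $U\cup\{\varepsilon\}$.

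Line 5 is the search of [2]. For a counterexample $w=a_1\cdots a_\ell$, let $s_i$ be the state of the hypothesis after reading $a_1\cdots a_i$, and put

$$f(i)=\mathrm{MEM}(s_i\,a_{i+1}\cdots a_\ell)\qquad(0\le i\le\ell).$$

Then $f(0)$ is the true label of $w$, while $f(\ell)$ is the label given by the hypothesis. These values are known and different, so binary search finds $i$ with $f(i-1)\ne f(i)$. We take $s=s_{i-1}$, $a=a_i$ and $y=a_{i+1}\cdots a_\ell$.

### 3.3. Query Complexity

**Lemma 1.** After each counterexample, the update in Line 8 or Line 10 can be carried out, and it enlarges $U$.

*Proof.* In Line 8, let $t=\delta(s,a)$ before the update. By Definition 3, every member of $S$ other than $t$ already has a different row from $sb$. The column $y$ separates $sb$ from $t$ as well, because

$$\mathrm{MEM}(sby)=\mathrm{MEM}(say)\ne\mathrm{MEM}(ty).$$

So $sb$ is now unmatched, and a promotion is possible. Whichever string $u$ is promoted was not in $S$, so $u\cdot1$ was not in $U$.

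In Line 10, the failed test of Line 7 gives the different end values needed for binary search on $[b,a]$. Since $\mu(s,a)<c\le a$, the string $sc$ was not in $U$. □

**Lemma 2.** At all times, $|S|\le n$ and the map $sa\mapsto(q(s),a)$ is an injection from $U$ into the edges of $M_*$.

*Proof.* The members of $S$ have different rows, so $q$ is injective on $S$ by (1). Hence $|S|\le n$ and the stated map is injective. A string $sc\in U$ with $c>1$ was added in Line 10, where (1) gives $q(s\cdot(c-1))\ne q(sc)$. Thus $c$ is a boundary of $q(s)$. □

By the two lemmas, at the $j$-th EQ we have

$$j\le|U|\le K.$$

The algorithm therefore stops after at most $K$ EQs; Line 3 cannot run forever because $|S|\le n$. The output accepts $L_*$ because the teacher has confirmed it. It has at most $n$ states, and $M_*$ was any DFA for $L_*$, so the output is a minimum DFA.

It remains to count MQs. Each addition to $E$ comes with a promotion, so $|E|\le n$ and the table has at most $(K+1)n$ entries. Lines 5 and 7 together use at most $\lceil\log m\rceil+1$ MQs per counterexample. Each execution of Line 10 adds a string that Lemma 2 maps to a different boundary, so there are at most $k$ executions. The total is at most

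$$(K+1)n+(K-1)(\lceil\log m\rceil+1)+k\lceil\log\sigma\rceil.$$

This proves the theorem.

**Theorem 1.** Let $n$ and $k$ be the numbers of states and boundaries of the minimum DFA for $L_*$, or of any other DFA for $L_*$. Every run of Algorithm 1, and in particular every run of the algorithm of [4], returns a minimum DFA for $L_*$ using at most $n+k$ EQs and $\mathrm{O}((n+k)(n+\log m)+k\log\sigma)$ MQs.

## 4. Discussion

The bounds of [4] follow from the growth of one set and its injection into the edges of the target. The proof never has to say when a hypothesis is correct, which is why it needs no isomorphism lemma. About a transition $\delta(s,a)$, it uses only that the table has ruled out every *other* state as a match for $s\cdot\mu(s,a)$. For an unmatched string this holds for any destination, which is why it needs no closedness. Closing the table can still save EQs on particular runs.

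As in [4], the learner does not use the value of $\sigma$. The same proof therefore applies to DFAs over all positive integers with finitely many boundaries, with $\sigma$ read as the largest symbol in a counterexample.

## References

[1] D. Angluin, "Learning regular sets from queries and counterexamples," *Information and Computation*, vol. 75, no. 2, pp. 87–106, 1987.

[2] R. L. Rivest and R. E. Schapire, "Inference of finite automata using homing sequences," *Information and Computation*, vol. 103, no. 2, pp. 299–347, 1993.

[3] I.-E. Mens and O. Maler, "Learning regular languages over large ordered alphabets," *Logical Methods in Computer Science*, vol. 11, no. 3, 2015.

[4] K. Chubachi, Diptarama, R. Yoshinaka, and A. Shinohara, "Query learning of regular languages over large ordered alphabets," in *1st Workshop on Learning and Automata (LearnAut)*, 2017.

[5] M. Isberner, F. Howar, and B. Steffen, "Inferring automata with state-local alphabet abstractions," in *NASA Formal Methods*, 2013.

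[6] G. Argyros and L. D'Antoni, "The learnability of symbolic automata," in *CAV*, 2018.

[7] S. Hagedorn, M. Muñoz, C. Riveros, and R. Toro Icarte, "Active learning of symbolic automata over rational numbers," arXiv:2511.12315, 2025.

[8] M. J. Kearns and U. V. Vazirani, *An Introduction to Computational Learning Theory*. MIT Press, 1994.

[9] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio, "Learning functions represented as multiplicity automata," *Journal of the ACM*, vol. 47, no. 3, pp. 506–530, 2000.

[10] T. Wißmann, "Formalized run-time analysis of active learning – coalgebraically in Agda," arXiv:2602.16427, 2026.
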